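\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Ln}{\mathbb{L}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\non}{\mathrm{nonlin}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\title{\bf Sharp Thresholds for Consistent Effect Decomposition in Additive Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Additive quantile regression is used to learn which covariates drive high levels of a response and whether they act linearly. Klein, Lee and Mateu (2026) give a consistency theorem for the linear and nonlinear parts of Demmler-Reinsch spline fits. It requires effects of smoothness $r>2$ and $D=O(n^{1/(2r+1)})$ basis functions. We determine how far this theorem extends for the check loss estimator with equidistant knots, $D\to\infty$, and a fixed number of covariates with marginal densities bounded away from zero and infinity. If the model is identifiable and the covariates satisfy the compactness condition of Breiman and Friedman, no smoothness is needed. The decomposition is then consistent for all square integrable effects and all error laws admitted by Klein et al.\ if and only if $D\log D=o(n)$, and we also obtain its rate. For uniformly tight errors with finite variance and bounded positive pairwise covariate densities, the two parts break down at different thresholds. With cubic splines, uniform marginals and at least two covariates, the nonlinear parts of all minimizers are consistent if $\limsup D\log D/n<4$, the linear parts if $\limsup D\log D/n<8$, and neither constant can be increased. Without compactness, a ridge penalty gives consistency in identifiable models under any prescribed modulus of continuity, whereas no estimator of either part is consistent for all identifiable models with continuous effects.
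\end{abstract}

\noindent{\bf Keywords}: Additive model, concurvity, Demmler-Reinsch basis, effect decomposition, regression spline, sharp threshold

\section{Introduction}

Environmental regulation is concerned with high pollutant concentrations more than with average ones. An analyst who relates such concentrations to traffic and weather therefore models an upper conditional quantile, and wants to report for each covariate a linear trend and the departure from it. The study of nitrogen dioxide in Madrid by \citet{KLM} is a recent example. Two features of such data matter for the theory. Effects may change abruptly, so smoothness is hard to justify. Covariates such as mean wind speed and gust speed are dependent, so their effects are hard to tell apart.

Following \citet{KB}, a conditional $\tau$-quantile is estimated from observations $(Y_i,X_i)$ by solving
\begin{equation}\label{eq:fit}
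\min_{\eta\in\cS}\sum_{i=1}^n\rho\{Y_i-\eta(X_i)\},\qquad \rho(u)=u(\tau-\one\{u<0\}).
\end{equation}
Here $\cS$ consists of sums of univariate splines; see \citet{LMP} and \citet{Fas} for other ways of fitting additive quantile models. \citet{BK} define the linear part of an effect as its $L^2$-projection onto the linear functions and estimate it with a Demmler-Reinsch (DR) basis. Theorem~3.2 of \citet{KLM}, henceforth KLM26, carries this over to quantiles and asserts that both parts are consistent in $L^2$. It builds on the series estimator of \citet{HL}. The effects must have smoothness $r>2$, and the number $D$ of basis functions must be $O(n^{1/(2r+1)})$, hence $o(n^{1/5})$.

The general theory of series quantile regression allows larger bases. For splines, \citet{BCCF} and \citet{CVG} need $D^2=o(n)$ up to logarithms, together with a uniformly small approximation error. \citet{CFS} weaken the growth conditions of this literature for bases that are localized in all coordinates, which an additive basis is not. For least squares, $D\log D=o(n)$ is known to be enough \citep{Huang,BCCK}, because the fit is controlled by a Gram matrix. The check loss grows only linearly, so a small excess risk does not rule out tall and narrow peaks in the fit. Table~\ref{tab} compares the results that apply to \eqref{eq:fit}.

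\begin{table}[t]
\centering\small
\begin{tabular}{lccc}
\toprule
 & KLM26 & \citet{BCCF} & This paper\\
\midrule
Effect decomposition & yes & no & yes\\
Effects & $C^r$, $r>2$ & uniformly approximable & $L^2$\\
Error density needed & yes & yes & no\\
Size of basis & $o(n^{1/5})$ & $o(n^{1/2})$ up to logarithms & order $n/\log n$\\
\bottomrule
\end{tabular}
\caption{Conditions for $L^2$-consistency of additive spline quantile regression. Conditions on the joint law of the covariates are discussed in Sections~\ref{sec:example} and~\ref{sec:both}.}\label{tab}
\end{table}

We exclude such peaks by a local argument and obtain three kinds of results. (i) In identifiable models whose covariates satisfy the compactness condition of \citet{BF}, the conclusion of KLM26 holds for all square integrable effects under a sharp condition on $D$. (ii) Under further regularity of the errors and covariates, the linear and nonlinear parts have different explicit thresholds. The threshold for the linear parts comes from the interplay of two covariates and has no univariate counterpart. (iii) If compactness is dropped, a penalized fit is consistent under an arbitrarily weak but prescribed smoothness condition, and without such a condition no estimator is consistent throughout the model.

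Several ideas in the proofs are borrowed. Slowly varying exponential weights are a classical route to locality \citep{Agmon}, which for linear spline projections was studied by \citet{Demko}. Bounding a bilinear form through edge counts of small sets is familiar from random graphs \citep{FO}. The penalized result adapts the standard argument for Tikhonov regularization \citep{EHN,CP}. The impossibility result hides one covariate in the fine structure of another, as in \citet{KS} and \citet{SP}.

Section~\ref{sec:setting} sets up the model and the questions. Section~\ref{sec:main} gives the thresholds, Section~\ref{sec:arbitrary} treats arbitrary dependence, and Section~\ref{sec:discussion} discusses limitations. All theorems are proved in the Supplementary Material, which follows the main text.

\section{The setting and research questions}\label{sec:setting}

\subsection{Additive predictors}

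Fix $\tau\in(0,1)$ and the number $J$ of covariates, and let
\begin{equation}\label{eq:model}
Y=\eta^*(X)+U,\qquad \eta^*(x)=\beta_0^*+\sum_{j=1}^Jf_j^*(x_j),\qquad X\in[0,1]^J,
\end{equation}
where $U$ has conditional $\tau$-quantile zero. We write $\|g\|^2=\E g(X)^2$. For covariate $j$, divide $[0,1]$ into $m_j$ equal \emph{cells}, and let $\cS_j$ be the splines of fixed degree $q\ge1$ with simple knots at the cell boundaries. Put $\cS=\cS_1+\dots+\cS_J$. The number of nonlinear basis functions is $D_j=m_j+q-2$, and $\bar D=\max_jD_j$. Throughout, $D_j\to\infty$ for every $j$. The approximation error
\[
\alpha_n=\max_j\min_{u\in\cS_j}\|u-f_j^*\|
\]
then tends to zero for all square integrable effects.

\subsection{Effect decomposition}

The linear part $f^*_{j,\lin}$ is the $L^2(P^{X_j})$-projection of $f_j^*$ onto $\operatorname{span}\{1,x_j\}$, and $f^*_{j,\non}=f_j^*-f^*_{j,\lin}$. In the DR basis, each $\eta\in\cS$ is written as
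\[
\eta=\beta_0+\sum_{j=1}^J(f_{j,\lin}+f_{j,\non}).
\]
Here $f_{j,\lin}$ is a multiple of the empirically standardized covariate $\widetilde x_j$, and $f_{j,\non}\in\cS_j$ is empirically orthogonal to $1$ and $x_j$. We use no other property of the basis. Since \eqref{eq:fit} may have several solutions $\widehat\eta$, we measure the errors by
\[
\Delta_\lin=\sup_{\widehat\eta}\max_j\|\widehat f_{j,\lin}-f^*_{j,\lin}\|,\qquad
\Delta_\non=\sup_{\widehat\eta}\max_j\|\widehat f_{j,\non}-f^*_{j,\non}\|.
\]
Consistency of \eqref{eq:fit} thus always means consistency of all minimizers.

\subsection{A preliminary example}\label{sec:example}

The design conditions of KLM26 concern one covariate at a time. This is not enough, even in an identifiable model. Let $J=2$, and take any sequence $m_1=m_2=m(n)\to\infty$. Put $\pi(x)=1/\max\{n:m(n)\le1/x\}$, with $\max\emptyset=1$, so that $n\int_0^{1/m(n)}\pi\le1/m(n)$. Let $X_1$ be uniform. Set $X_2=X_1$ with probability $1-\pi(X_1)$, and otherwise draw $X_2$ from the density $\pi/\int\pi$.

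Both marginals are uniform. The joint law dominates Lebesgue measure, so the effects are identifiable. Let $B$ be the B-spline supported on the first cell. With probability at least $1-2/m(n)$, the function $B(x_1)-B(x_2)$ vanishes at every observation. Any multiple of it can then be added to a minimizer, and $\Delta_\non=\infty$, whatever the effects and errors are. The theorem of KLM26, read as a statement about all minimizers of \eqref{eq:fit}, therefore needs a condition on the joint law.

This leaves two questions. Under a standard condition on the joint law, how rough may the effects be, and how large the basis? Without such a condition, what can any estimator achieve?

\section{Consistent effect decomposition without smoothness}\label{sec:main}

We first treat both parts together, and then show that the linear parts tolerate a larger basis.

\subsection{Consistency of both parts}\label{sec:both}

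\paragraph*{Assumptions}
Write $F(t\mid X)=P(U\le t\mid X)$.

\begin{assumption}[Basic conditions]\label{ass}\
\begin{enumerate}[label=(B\arabic*)]
\item The observations are i.i.d.\ from \eqref{eq:model}, with $\E f_j^*(X_j)=0$ and $\|f_j^*\|<\infty$.
\item Each $X_j$ has a bounded density $p_j$ on $[0,1]$, and $\underline p_j=\operatorname{ess\,inf}p_j>0$.
\item For every $t>0$, $P(U<-t\mid X)<\tau<F(t\mid X)$ almost surely.
\item If $\|g_j\|<\infty$ and $\sum_jg_j(X_j)=0$ almost surely, then each $g_j(X_j)$ is almost surely constant.
\end{enumerate}
\end{assumption}

Condition (B3) says that the conditional quantile is unique. Condition (B4) is identifiability, or absence of exact concurvity \citep{BHT}. Without it, different decompositions generate the same data. The following conditions are used only where stated.
\begin{itemize}
\item[(K)] For $j\ne k$, the operator $u\mapsto\E\{u(X_k)\mid X_j\}$ from $L^2(P^{X_k})$ to $L^2(P^{X_j})$ is compact.
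\item[(U1)] For some $t_0,c_0>0$, almost surely $P(U<-t_0\mid X)\le\tau-c_0$ and $F(t_0\mid X)\ge\tau+c_0$.
\item[(U2)] The errors are uniformly tight: $\operatorname{ess\,sup}P(|U|>t\mid X)\to0$ as $t\to\infty$.
\item[(U3)] For some $c,C>0$, almost surely $c\min(|t|,1)\le|F(t\mid X)-\tau|\le C|t|$ for all $t$.
\end{itemize}
Condition (K) is due to \citet{BF} and holds if all pairs of covariates have square integrable densities. Both (K) and (B4) hold for every nonsingular Gaussian copula, and under the customary assumption of a joint density bounded away from zero and infinity \citep{Stone}. The error condition (A3) of KLM26 asks for a conditional density near zero that is Lipschitz and uniformly bounded away from zero and infinity. It implies (B3), (U1) and (U3). Condition (U2) holds whenever $U$ is independent of $X$. None of (U1)--(U3) involves moments.

\begin{theorem}[Consistency for square integrable effects]\label{thm:both}
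Suppose Assumption~\ref{ass} and (K) hold, together with one of the following:
\begin{enumerate}[label=(\alph*)]
\item (U1), and $D_j\log D_j=o(n)$ for all $j$;
\item (U2), and $\limsup D_j\log D_j/n<(q+1)\underline p_j$ for all $j$.
\end{enumerate}
Then $\Delta_\lin+\Delta_\non\xrightarrow{P}0$. If (U3) holds as well, then
\[
\Delta_\lin+\Delta_\non=O_P\Bigl(\sqrt{\bar D/n}+\alpha_n\Bigr).
\]
\end{theorem}
See Supplementary Material~\ref{pf:both} for the proof.

For effects in the Sobolev space $H^r$ with $0<r\le q+1$, one has $\alpha_n=O(\max_jD_j^{-r})$ \citep{DL}. Taking $D_j\asymp n^{1/(2r+1)}$ gives the classical optimal nonparametric rate $n^{-r/(2r+1)}$ \citep[cf.][]{Stone}. This includes $r\le1/2$, where the effects may be unbounded and $D_j^2/n$ does not tend to zero. Neither growth condition can be relaxed, apart from the case of equality in (b).

\begin{proposition}[Sharpness]\label{prop:sharp}
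Suppose (B1) and (B2) hold, and fix the law of $X$.
\begin{enumerate}[label=(\alph*)]
\item If $\limsup D_j\log D_j/n>0$ for some $j$, there is an error law satisfying (A3) of KLM26 for which, with $\eta^*=0$, $\limsup P(\Delta_\lin+\Delta_\non>1)=1$.
\item If $p_j$ is continuous and $\limsup D_j\log D_j/n>(q+1)\underline p_j$ for some $j$, then $\limsup P(\Delta_\non=\infty)=1$ for all effects and error laws.
\end{enumerate}
\end{proposition}
See Supplementary Material~\ref{pf:sharp} for the proof.

\subsection{A second threshold for the linear parts}

Beyond the threshold in Proposition~\ref{prop:sharp}(b), some B-splines see no data. The linear part of a fitted effect depends only on its values at the observations, so it can survive. It does so until an observation is isolated in two covariates at once. The data then cannot say to which of the two effects that response belongs.

\begin{theorem}[Threshold for the linear parts]\label{thm:lin}
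Suppose Assumption~\ref{ass} holds, $J\ge2$, $D_j=D$ for all $j$, $\E U^2<\infty$, and every pair of covariates has a bounded density. Put
\[
\theta=(q+1)\min_{j\ne k}(\underline p_j+\underline p_k).
\]
\begin{enumerate}[label=(\roman*)]
\item If $\limsup D\log D/n<\theta$, then $\Delta_\lin\xrightarrow{P}0$.
\item If $\limsup D\log D/n>\theta$, the $p_j$ are continuous, and the pairwise densities are positive almost everywhere, then $\limsup P(\Delta_\lin=\infty)=1$.
\end{enumerate}
\end{theorem}
See Supplementary Material~\ref{pf:lin} for the proof.

For cubic splines and uniform marginals, the two thresholds for $D\log D/n$ are $4$ and $8$. With a single covariate, the proof of (i) works whenever $D\log D=O(n)$. The second threshold is therefore caused by additivity.

\section{Effect decomposition under arbitrary dependence}\label{sec:arbitrary}

\subsection{Consistency through a ridge penalty}

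Without (K), recovering the effects from their sum can be an ill-posed problem, and unpenalized projection methods are known to fail in such problems \citep{Seidman}. We therefore minimize
\begin{equation}\label{eq:ridge}
\frac1n\sum_{i=1}^n\rho\Bigl\{Y_i-\sum_ju_j(X_{ij})\Bigr\}+\lambda_n\sum_j\int_0^1u_j^2
\end{equation}
over $u_j\in\cS_j$, and decompose $\widehat\eta=\sum_j\widehat u_j$ in the DR basis.

\begin{theorem}[Consistency for every identifiable design]\label{thm:ridge}
Suppose Assumption~\ref{ass} holds, $\lambda_n\to0$, and $\sqrt{\bar D/n}+\alpha_n=o(\lambda_n)$. Then the minimizer of \eqref{eq:ridge} satisfies $\Delta_\lin+\Delta_\non\xrightarrow{P}0$.
\end{theorem}
See Supplementary Material~\ref{pf:ridge} for the proof.

Let $\omega$ be any modulus of continuity. If the $L^2$-moduli of the effects are $O(\omega)$, then $\alpha_n=O(\omega_n)$ with $\omega_n=\max_j\omega(1/m_j)$ \citep{DL}. For $\bar D=o(n)$ one may then take $\lambda_n=(\omega_n+\sqrt{\bar D/n})^{1/2}$. The single choice $\omega(t)=1/\log(e/t)$ covers all effects of bounded variation or of positive H\"older or Sobolev order.

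\subsection{Continuity alone is not enough}

Theorem~\ref{thm:both} restricts the dependence and not the smoothness, while Theorem~\ref{thm:ridge} does the opposite. No method can dispense with both restrictions.

\begin{theorem}[Impossibility]\label{thm:no}
Let $J=2$. Consider all models satisfying Assumption~\ref{ass} in which $X$ has a joint density with uniform marginals, the effects are continuous, and $U$ is Gaussian with variance one and independent of $X$. No sequence of estimators of $f^*_{1,\lin}$ is $L^2$-consistent in all these models. The same holds for $f^*_{1,\non}$.
\end{theorem}
See Supplementary Material~\ref{pf:no} for the proof. The statement concerns pointwise consistency: each estimator fails at some model that does not change with $n$.

\section{Discussion and conclusion}\label{sec:discussion}

For identifiable covariates that satisfy (K), the smoothness and growth conditions of KLM26 can be replaced by square integrability, $D\to\infty$ and $D\log D=o(n)$. The limits of effect decomposition lie in gaps of the sample and in the dependence between covariates.

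Some restrictions should be kept in mind. Our positive results concern minimizers of the check loss with fixed $J$ and $\tau$ and equidistant knots. They do not cover the spike and slab posterior of KLM26 or its selection decisions. Proposition~\ref{prop:sharp}(b) and Theorem~\ref{thm:lin}(ii) show that the criterion \eqref{eq:fit} ceases to determine the respective part. They do not exclude that a particular rule for choosing among minimizers remains consistent somewhat longer. We have also not treated the case in which $D\log D/n$ converges exactly to a threshold.

\appendix
\section{Supplementary Material: proofs}

\subsection{Notation and preliminaries}

We write $\Pn$ for the sample average, $\|g\|_n^2=\Pn g^2$, $|A|$ for Lebesgue measure and $|u|_2$ for the Lebesgue $L^2$-norm. Put $\nu_j=n/m_j$ and $\tau_0=\min(\tau,1-\tau)$. The constants $c,C>0$ do not depend on $n$, and ``w.h.p.'' means with probability tending to one.

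The uniform B-splines $B_{j,1},\dots,B_{j,m_j+q}$ are nonnegative and sum to one. On cell $l$ the \emph{active} ones, with indices $l,\dots,l+q$, form a basis of the polynomials of degree at most $q$. By scaling, $u=\sum_lu_lB_{j,l}$ satisfies
\begin{equation}\label{eq:bs}
\max_{l\le k\le l+q}|u_k|\asymp\sup_{\text{cell }l}|u|\asymp m_j\int_{\text{cell }l}|u|,\qquad
m_j^{-1}\sum_lu_l^2\asymp|u|_2^2 .
\end{equation}
For an array $a=(a_{jl})$, put $g_a=\sum_{j,l}a_{jl}B_{j,l}$ and $\|a\|^2=\sum_jm_j^{-1}\sum_la_{jl}^2$. A sum $N$ of independent Bernoulli variables with mean $\mu$ obeys the Chernoff bounds
\begin{equation}\label{eq:chernoff}
P(N\ge x)\le(e\mu/x)^x,\qquad P(N\le x)\le\exp\{sx-(1-e^{-s})\mu\}\qquad(x,s>0).
\end{equation}

Let $f_{n,j}\in\cS_j$ be the best approximation of $f_j^*$. Put $\eta_n=\beta_0^*+\sum_jf_{n,j}$, $r_n=\eta^*-\eta_n$ and $V=U+r_n(X)$. Then $\|r_n\|\le J\alpha_n$ and $\|r_n\|_n=O_P(\alpha_n)$. The function $\eta_n+g$ solves \eqref{eq:fit} exactly when $g\in\cS$ minimizes
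\[
\Ln(g)=\Pn\{\rho(V-g)-\rho(V)\}.
\]
We have $\E\Ln(g)=L(g-r_n)-L(-r_n)$, where
\[
L(g)=\E\{\rho(U-g)-\rho(U)\}=\E\int_0^{g(X)}\{F(t\mid X)-\tau\}\,dt .
\]

\begin{lemma}\label{lem:basic}
Suppose (B1)--(B3) hold.
\begin{enumerate}[label=(\roman*)]
\item $|L(g)-L(g')|\le\|g-g'\|$, and $\E\sup_{g\in\cS,\|g\|\le R}|\Ln(g)-\E\Ln(g)|\le CR\sqrt{\bar D/n}$.
\item $L\ge0$, and $L(g_k)\to0$ implies $g_k(X)\to0$ in probability. Under (U3), $c\|\min(|g|,1)\|^2\le L(g)\le C\|g\|^2$.
\item W.h.p., for all $g_j\in\cS_j$, the parts of $\eta_n+\sum_jg_j$ satisfy
\[
\|f_{j,\lin}-f^*_{j,\lin}\|\le C\Pn|g_j|+\zeta_n,\qquad
\|f_{j,\non}-f^*_{j,\non}\|\le\|g_j\|+C\Pn|g_j|+\zeta_n,
\]
where $\zeta_n=O_P(\alpha_n+n^{-1/2})$. If $\bar D=O(n)$, then $\sup_{u\in\cS_j}\Pn|u|/|u|_2=O_P(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\rho$ is $1$-Lipschitz. Symmetrization and contraction \citep[Lemma~6.3 and Theorem~4.12]{LT} bound the expectation by $4\E\sup|\Pn\sigma g|$, with independent random signs $\sigma_i$. Expanding $g$ in an orthonormal basis bounds this by $4R(\dim\cS/n)^{1/2}$.

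(ii) By (B3), $u\mapsto\int_0^u\{F(t\mid X)-\tau\}\,dt$ is positive for $u\ne0$ and monotone on each half-line. So for each $t>0$ there is a function $\phi_t$, positive almost surely, with $L(g)\ge\E[\phi_t(X)\one\{|g|>t\}]$. This gives the first claims. The last follows by integrating (U3).

(iii) Let $H_n$ be the empirical projection onto $\operatorname{span}\{1,x_j\}$, and $v=f_{n,j}+g_j$. The two parts are $H_nv-\Pn v$ and $v-H_nv$. W.h.p.\ the sample variance of $X_j$ is bounded below, and then $\sup|H_ne|\le C\Pn|e|$ for all $e$. Apply this to $e=v-f_j^*$, and use $\Pn|f_{n,j}-f_j^*|=O_P(\alpha_n)$ and $\|H_nf_j^*-f^*_{j,\lin}\|+|\Pn f_j^*|=O_P(n^{-1/2})$. Finally, \eqref{eq:bs} and the Cauchy-Schwarz inequality give $(\Pn|u|)^2\le C|u|_2^2\,m_j\sum_l\Pn(\text{cell }l)^2$. The factor $m_j\sum_l\Pn(\text{cell }l)^2$ has expectation at most $C(1+m_j/n)$.
\end{proof}

\begin{lemma}\label{lem:compact}
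Suppose (B2), (B4) and (K) hold.
\begin{enumerate}[label=(\roman*)]
\item Every $g\in\cS$ equals $g_a$ for some $a$ with $\|a\|\le C\|g\|$.
\item For $j\ne k$ and $|A|,|A'|\le\delta$, $P(X_j\in A,X_k\in A')\le\chi(\delta)(|A|+|A'|)$, where $\chi(\delta)\to0$ as $\delta\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On tuples of centered functions, $\|\sum_jg_j\|^2$ is the quadratic form of the identity plus a compact self-adjoint operator. This sum is injective by (B4), hence bounded below by the Fredholm alternative. Add the mean of $g$ to one component and apply \eqref{eq:bs}.

(ii) Let $T$ be the operator in (K). The image of the unit ball is relatively compact, hence uniformly square integrable. So the operator norm of $\one_AT$ tends to zero with $|A|$. The probability equals $\langle\one_A,\one_AT\one_{A'}\rangle$, which is at most this norm times $C\sqrt{|A||A'|}$.
\end{proof}

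\subsection{Regularity of the sample}

We treat three settings together: (a) and (b) of Theorem~\ref{thm:both}, and that of Theorem~\ref{thm:lin}(i), which we call (c). In each of them (K) holds and $\nu_j\ge c\log m_j$. Given $t_0>0$, write $V=U'+b$, where $U'=U$ in (a) and (b), and $U'=U\one\{|U|\le t_0\}$ in (c). For real $u$, put
\[
\Gamma(u)=u^+(\one\{U'\le t_0\}-\tau)+u^-(\tau-\one\{U'<-t_0\}).
\]
In setting (c), certain cells with few observations will be declared \emph{exceptional}. In (a) and (b) there are none. A coefficient is exceptional if all cells in the support of its B-spline are. A superscript $\circ$ on a coefficient array means that the exceptional entries are set to zero. Let $\cI_j$ be the set of observations in exceptional cells of covariate $j$. We need the following properties for all $j$ and $k\ne j$.
\begin{enumerate}[label=(C\arabic*)]
\item Each cell of covariate $j$ contains at most $C_1\nu_j$ observations.
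\item $\Pn\Gamma\{u(X_j)\}\ge c_1m_j^{-1}\sum_l|u_l^\circ|$ for all $u\in\cS_j$.
\item $\Pn(X_j\in A,X_k\in A')\le\eps(|A|+|A'|)$ for all unions of cells with $|A|,|A'|\le\delta$.
\item The sets $\cI_j$ are disjoint. Each cell of covariate $j$ contains at most $\eps\nu_j$ observations from $\bigcup_{k\ne j}\cI_k$. Any $C_1$ consecutive cells include $q$ consecutive cells that are not exceptional.
\end{enumerate}

\begin{lemma}\label{lem:sample}
In each setting there are $c_1,C_1,t_0$ such that, for every $\eps>0$ and a suitable $\delta>0$, (C1)--(C4) hold w.h.p. In setting (c), $t_0$ is arbitrary, $c_1$, $C_1$ and the exceptional cells do not depend on it, and $\#\cI_j=o_P(n)$.
\end{lemma}

\begin{proof}
\emph{Step 1: (C1) and (C3).} Property (C1) follows from \eqref{eq:chernoff} and a union bound. For (C3), let $m=\max_jm_j$. A pair of nonempty sets with $i\le m(|A|+|A'|)<i+1$ consists of at most $i$ cells, so there are at most $(2m+1)^i$ such pairs. For small $\delta$, Lemma~\ref{lem:compact}(ii) and \eqref{eq:chernoff} show that each violates (C3) with probability at most
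\[
\{e\chi(\delta)/\eps\}^{\eps in/m}\le(2m+1)^{-2i}.
\]
Sum over the pairs and over $i\ge1$. From now on we drop the index $j$ from $m_j$ and $\nu_j$. In (a) and (b), property (C4) is trivial.

\emph{Step 2: (C2) in setting (a).} Take $t_0$ from (U1), so that $\E\{\Gamma(u)\mid X\}\ge c_0|u|$. Fix a cell and a vector of active coefficients with maximum norm one. The sum of $\Gamma\{u(X_{ij})\}$ over the observations in the cell has mean at least $c\nu$, variance at most $C\nu$, and terms bounded by one. By Bernstein's inequality it exceeds $c\nu/2$ except with probability $e^{-c'\nu}$. Under (C1) the sum is $C_1\nu$-Lipschitz in the coefficients, so a fixed finite net of vectors suffices. Since $\nu/\log m\to\infty$, w.h.p.\ the sum exceeds $c\nu/4$ for all cells and all such vectors. Positive homogeneity and summation over cells give (C2).

\emph{Step 3: poor cells.} Divide each cell into $\ell$ equal subcells. Call a subcell \emph{thin} if it has fewer than $\kappa\nu$ observations. Call a cell \emph{poor} if at least $\ell-2q$ of its subcells are thin, and \emph{good} otherwise. Given $\iota\in(0,1/3)$, choose $\ell$ and $s$ large and then $\kappa$ small, so that
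\[
(1-e^{-s})(1-2q/\ell)\underline p_j-s\ell\kappa\ge(1-\iota)\underline p_j\quad\text{for all }j.
\]
Apply \eqref{eq:chernoff} to each possible union of thin subcells. For any $R$ given cells, this yields
\begin{equation}\label{eq:poor}
P(\text{all $R$ cells are poor})\le\bigl\{2^\ell e^{-(1-\iota)\underline p_j\nu}\bigr\}^R .
\end{equation}
In particular, the first and last cells are good w.h.p.

A good cell has $q+1$ pairwise nonadjacent subcells that are not thin. By Lagrange interpolation, a polynomial $u$ of degree at most $q$ satisfies $|u|\ge c\sup_{\text{cell}}|u|$ throughout at least one of them. With \eqref{eq:bs}, we obtain
\begin{equation}\label{eq:norming}
\Pn|u|\ge c\,m^{-1}\sum_l|u_l|\,\one\{\text{the support of $B_{j,l}$ contains a good cell}\},\qquad u\in\cS_j.
\end{equation}

\emph{Step 4: (C2) in setting (b).} For small $\iota$, \eqref{eq:poor} and the growth condition show that w.h.p.\ no $q+1$ consecutive cells are poor. Then all indicators in \eqref{eq:norming} equal one. Moreover, $\Gamma(u)\ge\tau_0|u|-|u|\one\{|U|>t_0\}$. Given $\eps'>0$, (U2) and \eqref{eq:chernoff} provide $t_0$ such that w.h.p.\ no cell has more than $\eps'\nu$ observations with $|U_i|>t_0$. Then $\Pn[|u|\one\{|U|>t_0\}]\le(q+1)\eps'm^{-1}\sum_l|u_l|$, and a small $\eps'$ gives (C2).

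\emph{Step 5: setting (c).} Choose $\iota$ with $\log m\le(1-3\iota)\theta\nu$ for large $n$. Declare a cell exceptional if it belongs to a run of at least $q+1$ poor cells. If the first and last cells are good, every nonexceptional coefficient has a good cell in its support. Since $\Gamma(u)\ge\tau_0|u|$ in this setting, \eqref{eq:norming} gives (C2). By \eqref{eq:poor}, the expected fraction of poor cells tends to zero, so (C1) gives $\#\cI_j=o_P(n)$.

Suppose $i\in\cI_j\cap\cI_k$. Then each of $X_{ij}$ and $X_{ik}$ lies in a window of $q+1$ poor cells. Given $X_i$, there are boundedly many choices of these windows and of $\ell-2q$ thin subcells in each of their cells. For each choice, the set of $x$ whose $j$th or $k$th coordinate lies in a chosen subcell has probability at least
\[
(1-2q/\ell)(q+1)(\underline p_j+\underline p_k)/m-C/m^2,
\]
because the pairwise density is bounded. This set contains at most $2(q+1)\ell\kappa\nu$ of the other $n-1$ observations. By \eqref{eq:chernoff} and $n=m\nu$,
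\[
P(\cI_j\cap\cI_k\ne\emptyset)\le Cm\nu\,e^{-(1-2\iota)\theta\nu}\le C\nu e^{-\iota\theta\nu}\to0 .
\]

Next, choose $\chi_n\to0$ with $\#\cI_k\le\chi_nn$ w.h.p., and condition on $(X_{ik})_{i\le n}$, which determines $\cI_k$. The $X_{ij}$ are then independent with uniformly bounded densities. If $\#\cI_k\le\chi_nn$, a given cell of covariate $j$ contains more than $\eps\nu/J$ members of $\cI_k$ with probability at most $(C\chi_n/\eps)^{\eps\nu/J}=o(1/m)$.

Finally, split $Rq$ consecutive cells into $R$ groups of $q$. By \eqref{eq:poor}, all groups contain a poor cell with probability at most $(Ce^{-c\nu})^R$, which is $o(1/m)$ for a large fixed $R$. Union bounds give (C4), after enlarging $C_1$.
\end{proof}

\subsection{Control of large coefficients}

Define a seminorm on $\cS$ by $|g|_\circ=\min\{\|a^\circ\|:g_a=g\}$. We always represent $g=\sum_jg_j$ by an array $a$ attaining this minimum, and put $g^\circ=g_{a^\circ}$. In settings (a) and (b), $g^\circ=g$. Two arrays represent the same function exactly when they differ by an array $e$ with $g_e=0$. For such $e$, $\|a^\circ\|\le\|(a+e)^\circ\|\le\|a^\circ+e\|$. Lemma~\ref{lem:compact}(i) and \eqref{eq:bs} therefore give
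\begin{equation}\label{eq:equiv}
|g|_\circ\asymp\|g^\circ\| .
\end{equation}

Call $g$ a \emph{restricted minimizer} if it minimizes $\Ln$ on $\{|g|_\circ\le1\}$. One exists, since the loss is coercive in the vector of fitted values, which ranges over the sum of a compact set and a subspace. If all restricted minimizers have $|g|_\circ<1$, they are exactly the minimizers over $\cS$. Indeed, they are global minimizers by convexity, and any further global minimizer would produce one with $|g|_\circ=1$.

\begin{lemma}\label{lem:peak}
Suppose (B2), (B4) and (K) hold, and let $c_1,C_1$ be given. There are $\eps>0$ and $C_2$ with the following property. For all $\delta,t_0>0$ there is a constant $M\ge1$ such that, whenever (C1)--(C4) hold, every restricted minimizer satisfies
\[
\|g^\circ\|\le2\|\min(|g^\circ|,JM)\|+C_2\|b\|_n .
\]
\end{lemma}

\begin{proof}
We shrink the large coefficients of one effect, together with their neighbors, and use that this cannot lower the loss. The constants $c,C$ in this proof do not depend on $\eps,\delta,t_0,M$. Fix $j$, and drop it from $a_{jl}$, $B_{j,l}$ and $m_j$. Put $z_l=|a_l^\circ|\one\{|a_l^\circ|>M\}$ and $\|z\|^2=m^{-1}\sum_lz_l^2$.

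\emph{Step 1: the weights.} Call the step from $l$ to $l+1$ free if no exceptional cell lies in the supports of both $B_l$ and $B_{l+1}$. Let $d(k,l)$ be the number of free steps between $k$ and $l$. By (C4), $c|k-l|-1\le d(k,l)\le|k-l|$. For $\gamma\in(0,1)$, put
\[
w_l=\sum_kz_ke^{-\gamma d(k,l)},\qquad h=\sum_lw_la_lB_l,\qquad S=m^{-1}\sum_lw_l|a_l^\circ|\ge\|z\|^2 .
\]
Let $W$ equal $w_l$ on cell $l$. On an exceptional cell all active weights agree, so $h=Wg_j$. On any other cell no active coefficient is exceptional, and the active weights differ by a factor of at most $e^{\gamma q}$. Hence (C1) gives
\begin{equation}\label{eq:comm}
\Pn|h-Wg_j|\le C\gamma S,
\end{equation}
with $C$ independent of $\gamma$.

\emph{Step 2: optimality.} For small $t>0$, replacing $a_l$ by $(1-tw_l)a_l$ preserves the constraint and changes $g$ to $g-th$. Thus $\Pn\rho'(V-g;h)\ge0$, where the directional derivative is
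\[
\rho'(v;h)=h^+(\tau-\one\{v<0\})+h^-(\one\{v\le0\}-\tau).
\]
Put $R=t_0+|b|+\sum_{k\ne j}|g_k|$. We claim that at every observation
\begin{equation}\label{eq:point}
\rho'(V-g;h)+\Gamma(h)\le|h-Wg_j|+W\min(|g_j|,R).
\end{equation}
If $h>0$ and $g_j>R$, then $V-g<U'-t_0$, and the left side is nonpositive. It is also nonpositive if $h<0$ and $g_j<-R$, since then $V-g>U'+t_0$. In all other cases $hg_j\le0$ or $|g_j|\le R$. Either makes the right side at least $|h|$, while the left side never exceeds $|h|$. This proves \eqref{eq:point}. Averaging it, and using (C2) and \eqref{eq:comm}, gives
\[
c_1S\le C\gamma S+\Pn\{W\min(|g_j|,R)\}.
\]
By (C4), the observations in $\bigcup_{k\ne j}\cI_k$ lie in nonexceptional cells of covariate $j$ and contribute at most $C\eps S$ to the last term.

Put $M'=\{(q+1)/\delta\}^{1/2}$. Let $T_k$ be the step function which, on each cell of covariate $k$, equals the largest active value of $|a_{kl}^\circ|\one\{|a_{kl}^\circ|>M'\}$. At the remaining observations, $|g_k|\le M'+T_k$ for $k\ne j$. Fix $\gamma$ small. For small $\eps$ we obtain
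\begin{equation}\label{eq:energy}
\frac{c_1}2\|z\|^2\le\Pn\Bigl\{W\Bigl(t_0+JM'+|b|+\sum_{k\ne j}T_k\Bigr)\Bigr\}.
\end{equation}
Also $|T_k|_2\le C\|a^\circ\|$, and $\|a^\circ\|\le1$ implies that the support of $T_k$ has measure at most $\delta$.

\emph{Step 3: interaction between covariates.} Let $Z(x_j)$ and $T(x_k)$ be nonnegative and constant on cells, with supports of measure at most $\delta$. Suppose first that $|Z|_2=|T|_2=1$. By (C3),
\[
\Pn\min(Z,T)^2=\int_0^\infty\Pn(Z^2>t,\,T^2>t)\,dt\le2\eps .
\]
Now use $ZT\le\sqrt\eps(Z^2+T^2)+\min(Z,T)^2/\sqrt\eps$, (C1) and homogeneity. For all such $Z$ and $T$,
\begin{equation}\label{eq:mix}
\Pn(ZT)\le C\sqrt\eps\,|Z|_2|T|_2 .
\end{equation}

\emph{Step 4: conclusion.} For $s\in\mathbb Z$, let $Z_s$ equal $z_{l+s}$ on cell $l$, with $z_l=0$ for indices out of range. Then $W\le C\sum_se^{-c\gamma|s|}Z_s$. We have $|Z_s|_2\le\|z\|$ and $\int Z_s\le\|z\|^2/M$. For $M\ge M'$, the support of $Z_s$ has measure at most $\delta$. Insert these bounds in \eqref{eq:energy}, using (C1), the Cauchy-Schwarz inequality and \eqref{eq:mix}:
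\[
\|z\|^2\le C\bigl\{(t_0+JM')\|z\|^2/M+\|z\|\,\|b\|_n+\sqrt\eps\,\|z\|\,\|a^\circ\|\bigr\}.
\]
For large $M$ this gives $\|z\|\le C(\|b\|_n+\sqrt\eps\|a^\circ\|)$, for every $j$. The coefficients of size at most $M$ contribute at most $JM$ to $|g^\circ|$. By \eqref{eq:bs} and \eqref{eq:equiv},
\[
\|g^\circ\|\le\|\min(|g^\circ|,JM)\|+C\|b\|_n+C\sqrt\eps\,\|g^\circ\|.
\]
Choose $\eps$ so that also $C\sqrt\eps\le1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:both}}\label{pf:both}

Here $g^\circ=g$ and $b=r_n$. By Lemma~\ref{lem:sample}, the conclusion of Lemma~\ref{lem:peak} holds w.h.p. All following bounds are uniform over restricted minimizers $g$. These satisfy $\|g\|\le C$ and $\Ln(g)\le0$, so $L(g)=o_P(1)$ by Lemma~\ref{lem:basic}(i). Lemma~\ref{lem:basic}(ii) and bounded convergence give $\|\min(|g|,JM)\|=o_P(1)$. Hence $|g|_\circ\asymp\|g\|=o_P(1)$ by Lemma~\ref{lem:peak}. So w.h.p.\ the restricted and unrestricted minimizers coincide. Since $|g_j|_2\le C|g|_\circ$, Lemma~\ref{lem:basic}(iii) proves consistency.

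Now assume (U3), and put $G_n=|\Ln-\E\Ln|$. From $\Ln(g)\le0$ we get $L(g-r_n)\le G_n(g)+C\|r_n\|^2$. Also $\min(|g|,JM)\le JM\min(|g-r_n|,1)+|r_n|$. Lemmas~\ref{lem:peak} and~\ref{lem:basic}(ii) therefore give
\[
\|g\|^2\le C_3\{G_n(g)+\|r_n\|^2+\|r_n\|_n^2\}
\]
for a constant $C_3$. Apply Lemma~\ref{lem:basic}(i) and Markov's inequality on the shells $2^iR\le\|g\|\sqrt{n/\bar D}<2^{i+1}R$, $i\ge0$. The probability that some $g\in\cS$ in these shells has $2C_3G_n(g)\ge\|g\|^2$ is at most $\sum_iC2^{-i}/R$. Thus $\|g\|=O_P(\sqrt{\bar D/n}+\alpha_n)$, and Lemma~\ref{lem:basic}(iii) gives the rate.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{pf:sharp}

Write $m=m_j$. If a B-spline vanishes at all observations, any multiple of it can be added to the nonlinear part of a minimizer, and $\Delta_\non=\infty$.

(b) There are $\iota>0$, a number $\pi$ and an interval on which $p_j\le\pi$, such that $(q+1)\pi n/m\le(1-\iota)\log m$ along a subsequence. The interval contains at least $cm$ disjoint B-spline supports. Each is empty with probability at least $\{1-(q+1)\pi/m\}^n\ge m^{-1+\iota+o(1)}$. The expected number of empty supports diverges, and these events are pairwise negatively correlated. By Chebyshev's inequality, one of them occurs w.h.p.\ along the subsequence.

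(a) Choose sample sizes $n_k$ at which $n/m\le C\log m$ and $m\ge2^{4k}$. Let $M_k$ be the largest of $m_1,\dots,m_J$ at $n_k$, and $I_k=(2^{-k},2^{1-k}]$. Given $X$ with $X_j\in I_k$, let $U$ have the law
\[
\eps\,\mathrm{Unif}[-\tau,1-\tau]+(1-\eps)\tau\,\delta_{-M_k}+(1-\eps)(1-\tau)\,\delta_{M_k}.
\]
Its $\tau$-quantile is zero, and its density near zero equals $\eps$. Take $n=n_k$ with $k\to\infty$. The interval $I_k$ contains at least $cm^{3/4}$ disjoint B-spline supports. By \eqref{eq:chernoff}, w.h.p.\ each has at most $C'\log m$ observations, where $C'$ does not depend on $\eps$. We may assume that none is empty.

Condition on the covariates. For one of these B-splines $B$, put $Q=\sum_iB(X_{ij})(\tau-\one\{U_i\ne M_k\})$. If $\eps$ were zero, $Q$ would be centered with $\E Q^4\le C(\E Q^2)^2$. H\"older's inequality would then give $P(Q>0)\ge(\E|Q|)^2/(4\E Q^2)\ge c$. Passing to positive $\eps$ multiplies the probability of each pattern of the indicators by at least $(1-\eps)^{C'\log m}$. For a small fixed $\eps$, it follows that $P(Q>0)\ge cm^{-1/2}$. The sums for disjoint supports are conditionally independent, so w.h.p.\ one of them is positive.

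For that $B$, and any $\eta$ with $\sup|\eta|<M_k$, the right derivative of the criterion \eqref{eq:fit} along $\eta+tB$ is at most $-Q<0$. Hence every minimizer has $\sup|\widehat\eta|\ge M_k$. On the other hand, suppose $\Delta_\lin+\Delta_\non\le1$. By \eqref{eq:bs}, the fitted effects $\widehat f_j$ are bounded by $C\sqrt{M_k}$. The intercept is a sample $\tau$-quantile of $U_i-\sum_j\widehat f_j(X_{ij})$, so w.h.p.\ it is bounded by $1+C\sqrt{M_k}$. For large $k$ this is a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:lin}}\label{pf:lin}

(i) All bounds are uniform over restricted minimizers $g$. Put $\cI=\bigcup_j\cI_j$. At observations outside $\cI$ we have $g=g^\circ$. On $\cI$ we use
\[
\rho(V-g)-\rho(V-g^\circ)\ge\tau_0|g-g^\circ|-2|V-g^\circ|.
\]
It follows that
\[
0\ge\Ln(g)\ge\Ln(g^\circ)+\tau_0\Pn|g-g^\circ|-2\|V-g^\circ\|_n(\#\cI/n)^{1/2}.
\]
Here $\|V\|_n=O_P(1)$, $\|g^\circ\|_n\le C$ by (C1), and $\#\cI=o_P(n)$. Also $\Ln(g^\circ)=L(g^\circ)+o_P(1)$ by Lemma~\ref{lem:basic}(i). Therefore
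\begin{equation}\label{eq:two}
L(g^\circ)=o_P(1),\qquad\Pn|g-g^\circ|=o_P(1).
\end{equation}
For every fixed $t_0$, Lemmas~\ref{lem:sample}, \ref{lem:peak} and~\ref{lem:basic}(ii) now give
\[
\|g^\circ\|\le C_2\bigl(\E[U^2\one\{|U|>t_0\}]\bigr)^{1/2}+o_P(1).
\]
Neither $C_2$ nor the restricted minimizers depend on $t_0$. Thus $|g|_\circ=o_P(1)$, and w.h.p.\ the restricted and unrestricted minimizers coincide.

The function $g_j-g_j^\circ$ vanishes at observations outside $\cI_j$, and the sets $\cI_j$ are disjoint. Hence $\sum_j\Pn|g_j-g_j^\circ|=\Pn|g-g^\circ|$. By (C1) and \eqref{eq:two}, $\Pn|g_j|\le C|g|_\circ+o_P(1)=o_P(1)$. Lemma~\ref{lem:basic}(iii) proves (i).

(ii) Let $j,k$ attain the minimum in $\theta$. Choose $\iota>0$ and intervals $I,I'$ on which $p_j\le\pi$ and $p_k\le\pi'$, such that $(q+1)(\pi+\pi')n/m\le(1-\iota)\log m$ along a subsequence. We work along this subsequence. Tile $I$ and $I'$, up to length $O(1/m)$, by disjoint B-spline supports $A_s$ and $A'_t$. Put
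\[
r_{st}=P(X_j\in A_s,\ X_k\in A'_t),\qquad v_{st}=P(X_j\in A_s\text{ or }X_k\in A'_t).
\]
Let $E_{st}$ be the event that one observation satisfies both conditions and no other satisfies either. Then $P(E_{st})=nr_{st}(1-v_{st})^{n-1}$. Positivity of the density gives $\sum_{s,t}r_{st}\ge c$, so
\[
\sum_{s,t}P(E_{st})\ge cn\{1-(q+1)(\pi+\pi')/m\}^n\to\infty .
\]
Indeed, the middle expression is at least $cnm^{-1+\iota/2}$ if $m\le n$, and at least $cn$ if $m>n$.

Two distinct events that share $s$ or $t$ are disjoint. If $s\ne s'$ and $t\ne t'$, boundedness of the density and $n/m^2\to0$ give, uniformly,
\[
P(E_{st}\cap E_{s't'})\le n^2r_{st}r_{s't'}(1-v_{st}-v_{s't'}+C/m^2)^{n-2}\le\{1+o(1)\}P(E_{st})P(E_{s't'}).
\]
By Chebyshev's inequality, w.h.p.\ some $E_{st}$ occurs. Let $i$ be the isolated observation and $B,B'$ the two B-splines. The function $B(x_j)/B(X_{ij})-B'(x_k)/B'(X_{ik})$ vanishes at all observations. Adding $\lambda$ times this function to a minimizer gives another minimizer, and changes the coefficient of $\widetilde x_j$ by $\lambda\widetilde x_{ij}/\sum_{i'}\widetilde x_{i'j}^{\,2}$. Since $\widetilde x_{ij}\ne0$ almost surely, $\Delta_\lin=\infty$.\qed

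\subsection{Proof of Theorem~\ref{thm:ridge}}\label{pf:ridge}

On $L^2[0,1]^J$, with norm $|\cdot|$, the map $Tu=\sum_ju_j(X_j)$ into $L^2(P^X)$ is bounded. By (B4), the solutions of $Tu=\eta^*$ are $(f_j^*+c_j)_j$ with $\sum_jc_j=\beta_0^*$. Let $u^\dagger$ be the unique solution of least norm, and let $u_n=(f_{n,j}+c_j)_j$ with the same constants. Then $Tu_n=\eta_n$ and $u_n\to u^\dagger$.

Up to an additive constant, \eqref{eq:ridge} equals $\Ln(Tu-\eta_n)+\lambda_n|u|^2$. Its value at $u_n$ is $\lambda_n\{|u^\dagger|^2+o(1)\}$. Put $R=|u^\dagger|+1$. By Lemma~\ref{lem:basic}(i), uniformly over splines with $|u|\le R$, it equals
\[
L(Tu-\eta^*)+\lambda_n|u|^2+o_P(\lambda_n).
\]
As $L\ge0$, w.h.p.\ it is larger on the sphere $|u|=R$ than at $u_n$. By convexity, $|\widehat u|<R$. Comparison with $u_n$ then gives
\[
L(T\widehat u-\eta^*)=o_P(1),\qquad|\widehat u|^2\le|u^\dagger|^2+o_P(1).
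\]
Every subsequence has a further subsequence along which both remainders vanish almost surely. Fix such a realization, and let $u$ be a weak limit point of $\widehat u$. Then $T\widehat u$ converges weakly to $Tu$ along a subsequence, and in measure to $\eta^*$ by Lemma~\ref{lem:basic}(ii). So $Tu=\eta^*$ and $|u|\le|u^\dagger|$, which forces $u=u^\dagger$. Weak convergence and $\limsup|\widehat u|\le|u^\dagger|$ imply strong convergence. Hence $|\widehat u-u_n|=o_P(1)$, and Lemma~\ref{lem:basic}(iii) applies.\qed

\subsection{Proof of Theorem~\ref{thm:no}}\label{pf:no}

Suppose that $\widehat\phi_n$ estimates one of the two parts consistently in all the stated models. Let $\mathcal M$ consist of the pairs $(p,u)$, where $p$ is a density on $[0,1]^2$ with uniform marginals and $u\in C[0,1]$. It is a complete metric space under the $L^1$-distance for $p$ and the uniform distance for $u$. Let $P_{p,u}$ be the law with $X\sim p$ and $Y=u(X_1)+U$, and put
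\[
\mathcal O_k=\bigl\{(p,u):P^n_{p,u}(\|\widehat\phi_n\|>k)>1/2\text{ for some }n\ge k\bigr\}.
\]
This set is open, because $P^n_{p,u}$ is continuous in total variation. The sets $\{(p,u):|\{p=0\}|<1/k\}$ are open, and they are dense by mixing with the uniform density. We show that $\mathcal O_k$ is dense as well. Baire's theorem then gives a pair in all these sets. Its density is positive almost everywhere, so it satisfies (B4) and is one of the stated models. Yet $\|\widehat\phi_n\|$ is not bounded in probability there, a contradiction.

Fix $(p,u)\in\mathcal M$, $k$ and $\eps>0$.

\emph{Step 1: two large effects that almost cancel.} Let $b_\delta$ be the uniform density on the band of pairs whose distance modulo one is less than $\delta$. For $t<1/2$ with $1/t\in\mathbb N$, let
\[
\widetilde p(x,y)=
\begin{cases}
t^{-1}b_\delta(x/t,y/t), & x,y\le t,\\
(1-t)^{-1}p\bigl(\frac{x-t}{1-t},\frac{y-t}{1-t}\bigr), & x,y>t,\\
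0, & \text{otherwise},
\end{cases}
\qquad \bar p=(1-t)\widetilde p+tb_\delta .
\]
The density $\bar p$ has uniform marginals. It satisfies (B4), because the band contains a chain of overlapping squares along the diagonal. By continuity of translations and dilations in $L^1$, we can fix $t<\eps$ with $\int|\bar p-p|<\eps$ for all $\delta\in(0,1/2)$.

Let $h\ge0$ be continuous and supported in $[t/3,2t/3]$. If $h\ne0$, both of its parts are nonzero. Scale $h$ so that, after centering, both parts of $u+h$ have norm above $k+1$. Choose $\delta<t/4$ so small that $|h(x)-h(y)|\le\eps/2$ on the support of $\bar p$. Let $Q$ be the model with $X\sim\bar p$ and
\[
Y=u(X_1)+h(X_1)-h(X_2)+U.
\]
The estimator is consistent under $Q$. So we can fix $n\ge k$ with $Q^n(\|\widehat\phi_n\|>k)>0.9$.

\emph{Step 2: discretization.} Let $K$ be a multiple of $1/t$, and let $p^K$ be the average of $\bar p$ over the squares of the $K\times K$ grid. It has uniform marginals. Let $[y]$ be the midpoint of the grid interval containing $y$. Define $Q_K$ like $Q$, with $p^K$ in place of $\bar p$ and $h([X_2])$ in place of $h(X_2)$. Then $Q_K\to Q$ in total variation. Fix $K$ so large that $\int|p^K-\bar p|<\eps$, that $Q_K^n(\|\widehat\phi_n\|>k)>0.8$, and that wherever $p^K(x,y)>0$,
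\begin{equation}\label{eq:cancel}
|h(x)-h([y])|\le\eps,\qquad\text{and}\qquad h(x)=h([y])=0\ \text{ if }x>t .
\end{equation}

\emph{Step 3: hiding $[X_2]$ in $X_1$.} Let $N$ be a multiple of $K$, and divide $[0,1]$ into $N$ equal intervals. Attach independent uniform variables $\xi_1,\dots,\xi_N$ to them. Let $G_x$ be the conditional distribution function of $[X_2]$ given $X_1=x$ under $p^K$. It is constant in $x$ on each of the $N$ intervals. For $x\le t$ in interval $s$, put
\[
y_\xi(x)=G_x^{-1}\{(Nx+\xi_s)\bmod1\},\qquad u_\xi(x)=u(x)+h(x)-h\{y_\xi(x)\},
\]
and let $u_\xi=u$ on $(t,1]$. Define a density $p_\xi$ as follows. The variable $X_1$ is uniform. If $X_1>t$, draw $X_2$ as under $p^K$. Otherwise draw $X_2$ uniformly on the grid interval with midpoint $y_\xi(X_1)$.

For each fixed $\xi$, the value $(Nx+\xi_s)\bmod1$ is uniformly distributed as $x$ ranges over interval $s$. So $p_\xi$ has uniform marginals. Moreover, $\int|p_\xi-p^K|\le2t$. By \eqref{eq:cancel}, $|u_\xi-u|\le\eps$ almost everywhere, and under $p_\xi$,
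\[
u_\xi(X_1)=u(X_1)+h(X_1)-h([X_2])\quad\text{almost surely}.
\]
Now average over $\xi$. Given $X_{11},\dots,X_{n1}$ in distinct intervals, the values $y_\xi(X_{i1})$ with $X_{i1}\le t$ are independent with laws $G_{X_{i1}}$. Hence the mixture of the laws $P^n_{p_\xi,u_\xi}$ is within $n^2/N$ of $Q_K^n$ in total variation. For large $N$, some $\xi$ therefore satisfies $P^n_{p_\xi,u_\xi}(\|\widehat\phi_n\|>k)>0.7$.

By Lusin's theorem, there is a continuous $u'$ with $\sup|u'-u|\le\eps$ that equals $u_\xi$ outside a set of measure $0.1/n$. Then $(p_\xi,u')\in\mathcal O_k$ and $\int|p_\xi-p|\le4\eps$. So $\mathcal O_k$ is dense.\qed

\begin{thebibliography}{99}\small
\bibitem[Agmon(1982)]{Agmon} Agmon, S. (1982). \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press.
\bibitem[Bach and Klein(2024)]{BK} Bach, P. and Klein, N. (2024). Bayesian effect selection in additive models with an application to time-to-event data. Preprint.
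\bibitem[Belloni et~al.(2019)]{BCCF} Belloni, A., Chernozhukov, V., Chetverikov, D. and Fern\'andez-Val, I. (2019). Conditional quantile processes based on series or many regressors. \emph{J. Econometrics} 213, 4--29.
\bibitem[Belloni et~al.(2015)]{BCCK} Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series: Pointwise and uniform results. \emph{J. Econometrics} 186, 345--366.
\bibitem[Breiman and Friedman(1985)]{BF} Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. \emph{J. Amer. Statist. Assoc.} 80, 580--598.
\bibitem[Buja et~al.(1989)]{BHT} Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. \emph{Ann. Statist.} 17, 453--510.
\bibitem[Cattaneo et~al.(2024)]{CFS} Cattaneo, M. D., Feng, Y. and Shigida, B. (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.
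\bibitem[Chao et~al.(2017)]{CVG} Chao, S.-K., Volgushev, S. and Cheng, G. (2017). Quantile processes for semi and nonparametric regression. \emph{Electron. J. Stat.} 11, 3272--3331.
\bibitem[Chen and Pouzo(2012)]{CP} Chen, X. and Pouzo, D. (2012). Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals. \emph{Econometrica} 80, 277--321.
\bibitem[Demko(1977)]{Demko} Demko, S. (1977). Inverses of band matrices and local convergence of spline projections. \emph{SIAM J. Numer. Anal.} 14, 616--619.
\bibitem[DeVore and Lorentz(1993)]{DL} DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.
\bibitem[Engl et~al.(1996)]{EHN} Engl, H. W., Hanke, M. and Neubauer, A. (1996). \emph{Regularization of Inverse Problems}. Kluwer.
\bibitem[Fasiolo et~al.(2021)]{Fas} Fasiolo, M., Wood, S. N., Zaffran, M., Nedellec, R. and Goude, Y. (2021). Fast calibrated additive quantile regression. \emph{J. Amer. Statist. Assoc.} 116, 1402--1412.
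\bibitem[Feige and Ofek(2005)]{FO} Feige, U. and Ofek, E. (2005). Spectral techniques applied to sparse random graphs. \emph{Random Structures Algorithms} 27, 251--275.
\bibitem[Horowitz and Lee(2005)]{HL} Horowitz, J. L. and Lee, S. (2005). Nonparametric estimation of an additive quantile regression model. \emph{J. Amer. Statist. Assoc.} 100, 1238--1249.
\bibitem[Huang(2003)]{Huang} Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. \emph{Ann. Statist.} 31, 1600--1635.
\bibitem[Kimeldorf and Sampson(1978)]{KS} Kimeldorf, G. and Sampson, A. R. (1978). Monotone dependence. \emph{Ann. Statist.} 6, 895--903.
\bibitem[Klein et~al.(2026)]{KLM} Klein, N., Lee, A. W. Q. and Mateu, J. (2026). Bayesian effect selection for additive quantile regression with an application to air pollution thresholds. arXiv:2606.12164.
\bibitem[Koenker and Bassett(1978)]{KB} Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.
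\bibitem[Ledoux and Talagrand(1991)]{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Lee et~al.(2010)]{LMP} Lee, Y. K., Mammen, E. and Park, B. U. (2010). Backfitting and smooth backfitting for additive quantile models. \emph{Ann. Statist.} 38, 2857--2883.
\bibitem[Seidman(1980)]{Seidman} Seidman, T. I. (1980). Nonconvergence results for the application of least-squares estimation to ill-posed problems. \emph{J. Optim. Theory Appl.} 30, 535--547.
\bibitem[Shah and Peters(2020)]{SP} Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48, 1514--1538.
\bibitem[Stone(1985)]{Stone} Stone, C. J. (1985). Additive regression and other nonparametric models. \emph{Ann. Statist.} 13, 689--705.
\end{thebibliography}

\end{document}
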